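# Classical Shadows Are Optimal for Shadow Tomography in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow tomography needs very few copies of a quantum state, but its computational cost is only partly understood. The task is to measure copies of a $d$-dimensional state and keep a classical summary that predicts each of $M$ known observables to within $\varepsilon$. Polylogarithmically many copies are known to suffice in time $\mathrm{poly}(M,d)$, and even in time $\mathrm{poly}(M,\log d)$ for observables given by small circuits. Time $\mathrm{poly}(\log M,\log d)$ is ruled out by cryptographic assumptions.

We settle the remaining case, time $\mathrm{poly}(\log M,d)$. If quantum-secure one-way functions exist, then for every constant $\gamma>0$:

1. There is an explicit family with $\log M\le d^\gamma$ for which every $\mathrm{poly}(d)$-time algorithm needs $\Omega(\min\{\sqrt{rd}/\varepsilon,\ d^{2/3}/\varepsilon^{4/3}\}+1/\varepsilon^2)$ copies of a state of rank at most $r$.
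2. Every $\mathrm{poly}(d)$-time algorithm needs $\Omega(\sqrt d)$ copies even when the state is pure and both the state and the observables have circuits of size $d^\gamma$.

Both bounds are tight. They are met by classical shadows, which ignore the family when measuring.

The proofs use a pseudorandom generator that hides a global sign from every efficient stable algorithm, even when its seed is revealed afterwards. We analyze it by a hybrid argument in which squared advantages add.

## 1 Introduction

Quantum state learning aims to turn a few copies of an unknown state into a classical record that predicts how the state behaves. The number of copies depends heavily on whether the learner knows which predictions will be requested. We show that, in the worst case, this knowledge is worthless to a learner that lacks the time to go through the possible requests, even if it can compute freely with density matrices.

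Let $\rho$ be a state on $n$ qubits, let $d=2^n$, and let $O_1,\dots,O_M$ be observables of norm at most one. We want a classical summary from which any $\mathrm{tr}(O_i\rho)$ can be recovered to within $\varepsilon$.

One option is to measure without looking at the observables. This is the *classical shadows* approach of Huang, Kueng and Preskill [HKP20]. With joint measurements [GPS24, PSW25, PSTW25], it predicts any one observable on a state of rank at most $r$ from $O(k^*)$ copies, where
$$k^*=\min\Big\{\frac{\sqrt{rd}}{\varepsilon},\ \frac{d^{2/3}}{\varepsilon^{4/3}}\Big\}+\frac1{\varepsilon^2}.$$

Aaronson [Aar18] showed that a measurement tailored to the observables can do exponentially better, and $O(\log^2M/\varepsilon^2)$ copies are now known to suffice [JHL26, GPS+26]. So polynomially many copies in $n$ predict all circuits of a given polynomial size. The measurements involved are expensive, and Aaronson asked how far their cost can be reduced. For a succinctly described family, the running time can be polynomial or polylogarithmic in each of $M$ and $d$. Three of the four cases have been resolved.

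| Running time | Copies at constant $\varepsilon$ | Reference |
|---|---|---|
| $\mathrm{poly}(M,d)$ | $\mathrm{poly}(\log M,\log d)$ | [Aar18, BO21] |
| $\mathrm{poly}(M,\log d)$, for small circuits | $\mathrm{poly}(\log M)$ | [Li26] |
| $\mathrm{poly}(\log M,\log d)$ | impossible, given one-way functions | [CKNY24] |
| $\mathrm{poly}(\log M,d)$ | $\Theta(d^{2/3})$, given one-way functions | this paper |

In the last case the learner can store and diagonalize the matrices involved, and can simulate any single measurement. Earlier hardness results do not reach such a learner. Their states have at least as many qubits as the security parameter, so time $\mathrm{poly}(d)$ is enough to break the underlying cryptography.

### 1.1 Our Results

All one-way functions in this paper are secure against non-uniform quantum circuits. A family is *explicit* if the matrix of each observable can be computed from its index in time $\mathrm{poly}(d)$.

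**Theorem 1.1 (Hardness for explicit families).** Assume that one-way functions exist. For every $\gamma\in(0,1]$ there is an explicit family with $\log M\le d^\gamma$ such that the following holds for all $r\le d$ and $\varepsilon\le 1/20000$. Every $\mathrm{poly}(d)$-time algorithm that is $\varepsilon$-accurate on states of rank at most $r$ uses $\Omega(\gamma k^*)$ copies.

If subexponentially secure one-way functions exist, there is an explicit family with $\log M=\mathrm{poly}(\log d)$ for which the bound is $\Omega(k^*/\log d)$.

For the second family, at constant accuracy, $\mathrm{poly}(n)$ copies suffice without a time bound, while time $2^{O(n)}$ forces $\Omega(2^{2n/3}/n)$ copies. Our next result shows that an exponential gap remains when states and measurements have small circuits.

**Theorem 1.2 (Hardness for small circuits).** Assume that one-way functions exist, and fix a constant $\gamma>0$. There are a set of pure states and an explicit family of $\pm1$-valued observables, prepared and measured by circuits of size at most $d^\gamma$, on which every $\mathrm{poly}(d)$-time $\frac13$-accurate algorithm uses $\Omega(\sqrt d)$ copies.

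If subexponentially secure one-way functions exist, the circuits can have size $\mathrm{poly}(n)$, and the bound is $\Omega(2^{n/2}/n)$.

Appendix A shows that the known $O(k^*)$-copy algorithm can be run in polynomial time. Hence the first part of Theorem 1.1 is tight in $d$, $r$ and $\varepsilon$ simultaneously, and the first part of Theorem 1.2 is tight for pure states. For mixed states and observables with small circuits, we leave a gap between the exponents $1/2$ and $2/3$.

### 1.2 Techniques

We build an observable from a table of $L$ entries, each consisting of a sign and a direction. The state is biased towards this observable or towards its negation, according to a secret sign $\beta$. An accurate summary therefore reveals $\beta$ to anyone who knows the table.

With few copies, however, every measurement is *stable*. Its outcome predicts the sign of a fresh random entry with squared advantage at most $\eta/L$, for a small $\eta$. If the entries are independent, these leaks add up to about $\eta$, and $\beta$ stays hidden.

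A small family requires a pseudorandom table. Ordinary pseudorandomness is of no use, because the seed is the name of the observable and is handed to the predictor. Distributed point functions [GI14, BGI16] offer a partial remedy. They let us treat a few entries as truly random even when the seed is known, as in somewhere equivocal encryption [HJO+16]. But a hybrid argument over the entries adds advantages, giving the useless bound $L\sqrt{\eta/L}$. We need to add *squared* advantages, although the seed is far too short for all entries to be random together.

We do so by placing the signs on a tree, with $\beta$ at the root and the entries at the leaves. Only the children of the nodes on one path need to be truly random at any time. A martingale decomposition turns a predictor for the sign of a node into predictors for the signs of its children, and nearly preserves the total quadratic score. At the leaves, stability bounds the score.

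### 1.3 Related Work

Aaronson [Aar18] and Kretschmer [Kre21] gave evidence against shadow tomography in time $\mathrm{poly}(\log M,\log d)$. Çakan and Goyal [CG24] ruled it out under assumptions that include indistinguishability obfuscation. Champion, Kitagawa, Nishimaki and Yamakawa [CKNY24] weakened the assumption to one-way functions or pseudorandom states. These are the closest results to ours. Algorithms running in time $\mathrm{poly}(M,\log d)$ are given in [Sin25, Li26].

Lower bounds for summaries that must serve *all* observables were proved in [HKP20, GPS24], and Svetlichnyy [Sve26] obtained the tight bound for every rank. These bounds are unconditional. They cannot hold for the small families studied here without a restriction on running time.

Kowalczyk, Malkin, Ullman and Zhandry [KMUZ16] used obfuscation to prove hardness of differentially private query release over a universe of polynomial size. We use their device of running an adversary twice to express a squared advantage as an expectation. The principle that per-entry leaks add for independent inputs is familiar from information-theoretic stability [RRT+16]. Our Fisher information estimate adapts the Young diagram argument of Chen, Li and Liu [CLL24].

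## 2 Shadow Tomography Preliminaries

### 2.1 Algorithms for Predicting Observables

A *family* is a collection $\{O_K\}_{K\in\{0,1\}^w}$ of Hermitian $d\times d$ matrices of norm at most one. Thus $M=2^w$.

**Definition 2.1 (Accuracy).** A $k$-copy algorithm is a pair $(\mathsf{Meas},\mathsf{Pred})$. The first procedure measures $\rho^{\otimes k}$ and outputs a classical string $y$. The second takes $(y,K)$ and outputs a number. The algorithm is *$\varepsilon$-accurate* on a set of states if, for every $\rho$ in the set and every $K$,
$$\Pr\big[\,|\mathsf{Pred}(y,K)-\mathrm{tr}(O_K\rho)|\le\varepsilon\,\big]\ge 2/3 .$$

Both procedures may depend on the family. We require success only for each $K$ separately, which strengthens the lower bounds. Taking medians of $O(\log M)$ runs gives success for all $K$ at once.

### 2.2 Computational Efficiency

The asymptotic parameter is $d$, a sufficiently large power of two. We assume that $w$ and $1/\varepsilon$ are at most $\mathrm{poly}(d)$. *Negligible* means $d^{-\omega(1)}$. A procedure is *efficient* if non-uniform quantum circuits of size $\mathrm{poly}(d)$ implement it up to negligible error. Two distributions are *indistinguishable* if every efficient test has negligible advantage between them.

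### 2.3 Notational Conventions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $B$, let $B^{[k]}$ be the sum of the $k$ operators that apply $B$ to one factor of $(\mathbb C^d)^{\otimes k}$. Logarithms are to base two.

## 3 Sign-Hiding Generators

This section defines the primitive from which both lower bounds follow.

### 3.1 Tables and Stable Channels

A *table* is a sequence $T=((z_t,u_t))_{t\in[L]}$ of signs $z_t\in\{\pm1\}$ and $q$-bit *directions* $u_t$. Here $L\le\mathrm{poly}(d)$ is a power of two and $q=O(\log d)$. For $\beta\in\{\pm1\}$, the table $\beta T$ has entries $(\beta z_t,u_t)$.

A *channel* $\mathcal C$ is a randomized map from tables to classical strings. Given $T$ and $t$, replace entry $t$ by a uniform pair $(z,u)$, and let $y$ be the output of $\mathcal C$ on the new table. Define
$$\mathrm{leak}(T,t)=\mathbb E\big[\,\mathbb E[z\mid u,y]^2\,\big].$$

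**Definition 3.1 (Stability).** A channel is *$\eta$-stable* if there is an efficiently decidable set $\mathcal G$, containing all but a negligible fraction of tables, such that $\mathrm{leak}(T,t)\le\eta/L$ for all $T\in\mathcal G$ and all $t$.

### 3.2 Sign-Hiding Security

**Definition 3.2.** A *sign-hiding generator with loss $\ell$* is a map $\mathsf{Tab}$ from keys $K\in\{0,1\}^w$ to tables, with each entry computable in time $\mathrm{poly}(w)$. For uniform independent $K$ and $\beta$, it must satisfy two conditions.

1. (Pseudorandomness.) $\mathsf{Tab}(K)$ is indistinguishable from a uniform table.
2. (Sign hiding.) For every efficient $\frac1{40\ell}$-stable channel $\mathcal C$, every efficient $\mathsf{Guess}$ and all large $d$,
$$\Pr\big[\mathsf{Guess}\big(K,\ \mathcal C(\beta\,\mathsf{Tab}(K))\big)=\beta\big]<3/5 .$$

Call $\lambda=\lambda(d)$ *admissible* if some $\mathsf{PRG}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda+2}$, computable in time $\mathrm{poly}(\lambda)$, has output indistinguishable from uniform in the sense of Section 2.2. One-way functions make $\lambda=\lceil d^{c}\rceil$ admissible for every constant $c>0$. Subexponentially secure ones make some $\lambda=\mathrm{poly}(\log d)$ admissible. Both facts follow from [HILL99], whose reduction also applies to quantum adversaries (see [Zha12]).

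**Theorem 3.3.** For every admissible $\lambda$ and every integer $1\le\ell\le\log L$, there is a sign-hiding generator with loss $\ell$ and key length $w=O\big((\ell L^{1/\ell}+q)\lambda\log L\big)$.

We prove this in Section 7. In the applications we suppose that an algorithm beats the claimed bound for infinitely many $d$, and build a channel from it. For other $d$, the channel outputs nothing.

## 4 Hardness of Shadow Tomography from Sign Hiding

In this section we prove Theorem 1.1.

### 4.1 A Distribution on States

Fix $r\le d$ and $k\le\mathrm{poly}(d)$, and put $N=k+dr$. Let $X$ be a $d\times r$ standard complex Gaussian matrix. Let $\mu$ be the law of $XX^\dagger/\|X\|_F^2$, and let $W=\mathbb E(XX^\dagger)^{\otimes k}$.

For a Hermitian $A$ with spectrum in $[1/2,2]$, let $\mu_A$ have density proportional to $\mathrm{tr}(A\rho)^{-N}$ with respect to $\mu$. Put $\Omega_A=\mathbb E_{\mu_A}\rho^{\otimes k}$.

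The operator $W$ commutes with $U^{\otimes k}$ for all unitaries $U$, and hence with every $B^{\otimes k}$ and $B^{[k]}$. For $r=1$ it is a multiple of the projector onto the symmetric subspace.

**Lemma 4.1.**

(a) $\Omega_A$ is proportional to $(A^{-1})^{\otimes k}W$.

(b) $\mathbb E_\mu\,\mathrm{tr}(A\rho)^{-dr}=(\det A)^{-r}$.

(c) Given $A$, the state $\Omega_A$ can be prepared efficiently.

*Proof.* Polar coordinates give, for a constant $C_j$ independent of $A$,
$$\int (XX^\dagger)^{\otimes j}e^{-\mathrm{tr}X^\dagger AX}\,dX=C_j\,\mathbb E_\mu\big[\rho^{\otimes j}\,\mathrm{tr}(A\rho)^{-(j+dr)}\big].$$
Substitute $X=A^{-1/2}X'$ on the left. The case $j=k$ gives (a), and $j=0$ gives (b).

For (c), the same polar decomposition shows that it suffices to sample $X$ with density proportional to $\|X\|_F^{2k}e^{-\mathrm{tr}X^\dagger AX}$ and prepare $k$ copies of $XX^\dagger/\|X\|_F^2$. In an eigenbasis of $A$, write $\mathrm{tr}X^\dagger AX=\sum_{i\le dr}a_i|X_i|^2$. Expanding $\|X\|_F^{2k}$ gives the following sampler. Draw nonnegative integers $k_i$ summing to $k$ with probability proportional to $\prod_i a_i^{-k_i}$, by dynamic programming. Then draw the $X_i$ independently, with uniform phases and with $|X_i|^2$ Gamma distributed of shape $k_i+1$ and rate $a_i$. ∎

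### 4.2 Construction

Let $m=d/2$, $L=d^{11}$ and $\sigma=\sqrt{m/L}$. A direction is a pair $u=(x,x')\in[m]^2$. For a table $T$, define
$$Z(T)=\sigma\sum_{t}z_t\,|x_t\rangle\langle x'_t|,\qquad H(T)=\begin{pmatrix}0&Z(T)\\ Z(T)^{\mathsf T}&0\end{pmatrix},$$
except that $H(T)=0$ if $\|Z(T)\|>10$. Note that $H(\beta T)=\beta H(T)$. The family is
$$O_K=H(\mathsf{Tab}(K))/10 .$$
It is explicit and does not depend on $r$ or $\varepsilon$.

Put $\alpha=100\varepsilon\le1/200$. Given a $k$-copy algorithm, the channel $\mathcal C$ sets $A=I-\alpha H(T)$ and runs $\mathsf{Meas}$ on $\Omega_A$. The spectrum of $A$ lies in $[19/20,21/20]$.

Call $T$ *typical* if $\|Z(T)\|\le8$ and $\|Z(T)\|_F^2\ge m/2$. Both conditions are efficiently decidable.

**Lemma 4.2.** For a uniform table, the first condition fails with probability at most $e^{-m/2}$, and the second with probability at most $8/m^2$.

*Proof.* For real unit vectors $v,v'$, the quantity $v^{\mathsf T}Zv'$ is a sum of independent centered terms, each bounded by $\sigma$, with total variance $1/m$. By Bernstein's inequality it exceeds $4$ with probability at most $\exp(-16/(2/m+8\sigma/3))\le e^{-5m}$. The norm of $Z$ is at most twice the maximum over $v,v'$ in a $\frac14$-net of size $9^m$. A union bound gives the first claim.

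The variable $\|Z\|_F^2$ has mean $m$ and variance $4\sigma^4\binom L2/m^2\le2$. Chebyshev's inequality gives the second claim. ∎

**Lemma 4.3 (Signal).** Let $T$ be typical, $H=H(T)$ and $\rho\sim\mu_{I-\alpha H}$. Then $\mathrm{tr}(H\rho)>\alpha/10$ with probability at least $1-e^{-\alpha^2N/8}$.

*Proof.* We have $\det A=\det(I-\alpha^2ZZ^{\mathsf T})\le e^{-\alpha^2d/4}$. Jensen's inequality and Lemma 4.1(b) give
$$\mathbb E_\mu\mathrm{tr}(A\rho)^{-N}\ge(\det A)^{-N/d}\ge e^{\alpha^2N/4}.$$
Where $\mathrm{tr}(H\rho)\le\alpha/10$, we have $\mathrm{tr}(A\rho)^{-N}\le(1-\alpha^2/10)^{-N}\le e^{\alpha^2N/8}$. So the density of $\mu_A$ on that event is at most $e^{-\alpha^2N/8}$. ∎

**Lemma 4.4 (Stability).** If $k\le dr$, then $\mathcal C$ is $\eta$-stable for
$$\eta=O\Big(\frac{\varepsilon^2}{d}\Big(\frac{k^2}{r}+rk\Big)+\frac1d\Big).$$

The proof appears in Section 4.4.

### 4.3 Proof of Theorem 1.1

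**Parameters.** For the first part of the theorem, apply Theorem 3.3 with $\ell=\lceil33/\gamma\rceil$ and $\lambda=\lceil d^{\gamma/3}\rceil$. Then $w\le d^\gamma$ for large $d$. For the second part, take $\ell=\log L$ and $\lambda=\mathrm{poly}(\log d)$. In both cases we must show that $k=\Omega(k^*/\ell)$.

Replace $r$ by $\min\{r,\lfloor(d/\varepsilon^2)^{1/3}\rfloor\}$. This only makes the task easier, and it ensures that
$$r^3\le d/\varepsilon^2,\qquad k^*=\Theta\big(\sqrt{rd}/\varepsilon+1/\varepsilon^2\big).$$

**The case $\varepsilon^2rd\le1$.** Here $k^*=O(1/\varepsilon^2)$. By pseudorandomness and Lemma 4.2, some $\mathsf{Tab}(K)$ is typical. Then $O_K$ has eigenvectors $v_\pm$ with eigenvalues $\pm b$, where $b\ge1/(10\sqrt2)$. The two states $\cos\phi\,v_++\sin\phi\,v_-$ with $\phi=\pi/4\pm15\varepsilon$ have expectations more than $2\varepsilon$ apart. Their overlap is $\cos(30\varepsilon)$, so distinguishing them takes $\Omega(1/\varepsilon^2)$ copies.

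**The case $\varepsilon^2rd>1$.** Suppose that an efficient accurate algorithm has $k\le c\sqrt{rd}/(\varepsilon\ell)$ for a small absolute constant $c$. Then $k\le dr$, and
$$\frac{\varepsilon^2k^2}{rd}\le\frac{c^2}{\ell^2},\qquad \frac{\varepsilon^2rk}{d}\le\frac{c\,\varepsilon r^{3/2}}{\ell\sqrt d}\le\frac c\ell .$$
By Lemmas 4.1(c) and 4.4, the channel is efficient and $\frac1{40\ell}$-stable.

Let $\mathsf{Guess}(K,y)$ be the sign of $\mathsf{Pred}(y,K)$. The table $\beta\,\mathsf{Tab}(K)$ is typical with probability $1-o(1)$. We may regard the channel as drawing $\rho\sim\mu_A$, which has rank at most $r$, and measuring $\rho^{\otimes k}$. Since $\alpha^2N/8\ge1250\,\varepsilon^2rd$, Lemma 4.3 gives $\beta\,\mathrm{tr}(O_K\rho)>\varepsilon$ with overall probability at least $0.99$.

By accuracy, the guess equals $\beta$ with probability at least $0.99\cdot\frac23>\frac35$. This contradicts sign hiding. ∎

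### 4.4 Proof of Lemma 4.4

Let $\mathcal G=\{T:\|Z(T)\|\le8\}$, which is large enough by Lemma 4.2. Fix $T\in\mathcal G$ and a position $t$. Changing entry $t$ keeps $\|Z\|\le10$.

Let $A=I-\alpha H_0$, where $H_0$ is formed from the other entries. Entry $(z,u)$ turns $A$ into $A-z\theta Q_u$, where $\theta=\alpha\sigma$ and
$$Q_u=|x\rangle\langle m+x'|+|m+x'\rangle\langle x| .$$
Write $\Omega=\Omega_A$. Let $\{E_y\}$ be the measurement made by $\mathsf{Meas}$, and put $p(y)=\mathrm{tr}(E_y\Omega)$.

**Reducing to Fisher information.** Let $b_u(\rho)=\mathrm{tr}(Q_u\rho)/\mathrm{tr}(A\rho)$, so $|b_u|\le2$. The density of $\mu_{A-z\theta Q_u}$ with respect to $\mu_A$ is proportional to $(1-z\theta b_u)^{-N}$. Since $\theta N=o(1)$, it equals
$$1+z\theta N(b_u-\mathbb Eb_u)+O(\theta^2N^2)$$
uniformly in $\rho$. Hence outcome $y$ has probability
$$p(y)\big(1+z\theta S_u(y)+O(\theta^2N^2)\big),$$
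where $S_u(y)$ is the derivative of $\ln\mathrm{tr}(E_y\Omega_{A-sQ_u})$ at $s=0$, and $|S_u(y)|\le4N$.

It follows that $\mathbb E[z\mid u,y]=\theta S_u(y)+O(\theta^2N^2)$. Using $L\theta^2=\alpha^2m$, $N\le2d^2$ and $L=d^{11}$, we obtain
$$L\cdot\mathrm{leak}(T,t)=O\big(\alpha^2m\;\mathbb E_u\mathbb E_{y\sim p}S_u(y)^2+1/d\big).\tag{1}$$

**Reducing to one-copy marginals.** Let $B_u=A^{-1/2}Q_uA^{-1/2}$. Differentiating the formula in Lemma 4.1(a) gives
$$\frac{d}{ds}\Omega_{A-sQ_u}\Big|_{s=0}=\Omega^{1/2}B_u^{[k]}\Omega^{1/2}-\mathrm{tr}\big(\Omega B_u^{[k]}\big)\,\Omega .$$
Define the states $\tau_y=\Omega^{1/2}E_y\Omega^{1/2}/p(y)$, whose average under $p$ is $\Omega$. Let $G_y$ be the sum of the $k$ one-copy marginals of $\tau_y$. Then $S_u(y)$ is $\mathrm{tr}(G_yB_u)$ minus its mean. The $m^2$ matrices $Q_u$ are orthogonal with $\|Q_u\|_F^2=2$, so Bessel's inequality gives
$$\mathbb E_u\mathbb E_yS_u(y)^2\le\frac{2}{m^2}\,\mathbb E_y\|A^{-1/2}G_yA^{-1/2}\|_F^2\le\frac3{m^2}\,\mathbb E_y\|G_y\|_F^2.\tag{2}$$

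**Reducing to purity.** Let $\Pi_\nu$ project onto the Schur–Weyl component of $(\mathbb C^d)^{\otimes k}$ indexed by the partition $\nu$ of $k$. We use three standard facts.

- For Hermitian $B$, the operator $B^{[k]}$ preserves this component and has norm at most $\|\nu\|_2\|B\|_F$ there, because all weights are majorized by $\nu$.
- Twice the sum of all transpositions acts there as the scalar $\|\nu\|_2^2-\sum_i(2i-1)\nu_i$.
- If $\rho$ has rank at most $r$, then $\rho^{\otimes k}$ is supported on partitions with at most $r$ rows.

The first fact gives
$$\|G_y\|_F^2=\mathrm{tr}\big(\tau_yG_y^{[k]}\big)\le\|G_y\|_F\sum_\nu\mathrm{tr}(\tau_y\Pi_\nu)\|\nu\|_2 .$$
Cancel $\|G_y\|_F$, square, apply Jensen's inequality and average over $y$. With the other two facts, this yields
$$\mathbb E_y\|G_y\|_F^2\le\sum_\nu\mathrm{tr}(\Omega\Pi_\nu)\|\nu\|_2^2\le k^2\,\mathbb E_{\mu_A}\mathrm{tr}\rho^2+2rk.\tag{3}$$

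**Bounding the purity.** Work in an eigenbasis of $A$. Under $\mu$, the diagonal of $\rho$ is Dirichlet$(r,\dots,r)$. The directions of the rows of $X$ are uniform in $\mathbb C^r$, independent of each other and of the diagonal. The density of $\mu_A$ depends only on the diagonal. Therefore
$$\mathbb E_{\mu_A}\mathrm{tr}\rho^2\le\sum_x\mathbb E_{\mu_A}\rho_{xx}^2+1/r .$$

Fix $x$ and condition on the ratios among the other diagonal entries. For some $a,a'\in[19/20,21/20]$, the density of $s=\rho_{xx}$ is proportional to
$$s^{r-1}(1-s)^{dr-r-1}\big(as+a'(1-s)\big)^{-N}.$$
The last factor has logarithmic derivative at most $2N/19<dr/4$, so its product with $(1-s)^{dr/4}$ is decreasing. Thus $\rho_{xx}$ is stochastically dominated by $\mathrm{Beta}(r,3dr/4-r)$, whose second moment is at most $4/d^2$. We conclude that $\mathbb E_{\mu_A}\mathrm{tr}\rho^2\le4/d+1/r\le5/r$.

Substituting this into (3), (2) and (1) proves the lemma. ∎

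## 5 Hardness for States and Observables with Small Circuits

In this section we prove Theorem 1.2.

### 5.1 Construction

Let $L=2^{\lfloor n/2\rfloor}$ and $D=d/L$. Write $\mathsf X,\mathsf Y,\mathsf Z$ for the Pauli matrices. A direction $u$ now names a Pauli string $P_u$ on $\log D-1$ qubits, and $Q_u=\mathsf Z\otimes P_u$. Define
$$O(T)=\sum_{t\in[L]}|t\rangle\langle t|\otimes z_tQ_{u_t},\qquad O_K=O(\mathsf{Tab}(K)).$$
A Clifford circuit controlled on $t$ conjugates $O_K$ to $\mathsf Z$ on a single qubit. This gives an eigenbasis $|e_x\rangle$, with eigenvalues $o_x=\pm1$, that is reached by a circuit of size $\mathrm{poly}(w)$.

For $f:[d]\to\mathbb Z_d$, we use phase states as in [JLS18]:
$$|\psi_{K,\beta,f}\rangle=\frac1{\sqrt d}\sum_xe^{2\pi if(x)/d}\sqrt{1+\beta o_x/2}\;|e_x\rangle .$$
The expectation of $O_K$ in this state is $\beta/2$. The hard states are those where $f$ lists the directions output by a second generator, with table length $d$, $n$-bit directions and its own key.

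**Parameters.** All circuits have size polynomial in the key lengths. A large constant $\ell$, with $\lambda$ a small power of $d$, makes this size at most $d^\gamma$. Under the subexponential assumption, we take $\lambda=\mathrm{poly}(n)$ and the largest allowed loss in both generators. This gives size $\mathrm{poly}(n)$ and $\ell\le n$. It remains to show that $k=\Omega(\sqrt d/\ell)$.

Given a $k$-copy algorithm, let $\Sigma=I+O(T)/2$. The channel $\mathcal C$ runs $\mathsf{Meas}$ on the normalized restriction $\Omega(T)$ of $\Sigma^{\otimes k}$ to the symmetric subspace. This state can be prepared efficiently, by Lemma 4.1 with $r=1$ and $A=\Sigma^{-1}$.

**Lemma 5.1.** If $k\le L/14$, then $\mathcal C$ is $(54k/D)$-stable.

### 5.2 Proof of Theorem 1.2

Suppose that an efficient algorithm is $\frac13$-accurate on the hard states with $k\le c\sqrt d/\ell$, for a small absolute constant $c$. The sign of its prediction on $\psi_{K,\beta,f}$ equals $\beta$ with probability at least $2/3$. By pseudorandomness of the second generator, this remains true for uniform $f$, up to a negligible loss.

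Fix $K$ and $\beta$, and put $p_x=(1+\beta o_x/2)/d$. Let $\Omega'$ be the $k$-copy state averaged over uniform $f$, and let $\Omega=\Omega(\beta\,\mathsf{Tab}(K))$. Both are diagonal in the basis of occupation numbers $(k_x)$. Their respective weights are
$$k!\prod_x\frac{p_x^{k_x}}{k_x!}\qquad\text{and}\qquad\frac{k!}{\Lambda}\prod_xp_x^{k_x},$$
where, with $C$ ranging over the cycles of $\pi$,
$$\Lambda=\sum_{\pi\in S_k}\prod_{C}\sum_xp_x^{|C|}\le\prod_{j<k}\Big(1+\frac{3j}{2d}\Big)\le e^{k^2/d}.$$
So $\Omega\succeq\Omega'/\Lambda$, and the two states are within trace distance $k^2/d$.

The sign of the prediction therefore recovers $\beta$ from the output of $\mathcal C$ with probability at least $2/3-c^2-o(1)>3/5$. By Lemma 5.1 the channel is $\frac1{40\ell}$-stable, which contradicts sign hiding. ∎

### 5.3 Proof of Lemma 5.1

We take $\mathcal G$ to be all tables. Fix $T$ and $t$, and decompose the symmetric subspace by the number $j$ of copies in block $t$:
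$$\bigoplus_j\ \mathrm{Sym}^j(\mathbb C^D)\otimes\mathrm{Sym}^{k-j}(\mathbb C^{d-D}).$$
The state is block diagonal in $j$, and each block is a product state. Only its first factor depends on the entry $(z,u)$, and that factor is proportional to $(I+zQ_u/2)^{\otimes j}$.

Let $h_j(B)$ be the trace of $B^{\otimes j}$ on the symmetric subspace. It depends only on the spectrum of $B$, so the law of $j$ does not depend on $(z,u)$. For $j\le k\le D$ we have $h_j(I+zQ_u/2)\le(3D)^j/j!$. Newton's identity gives $i\,h_i(\Sigma)\ge d\,h_{i-1}(\Sigma)$. Hence
$$\Pr[j]\le\frac{(3D)^j}{j!}\cdot\frac{h_{k-j}(\Sigma)}{h_k(\Sigma)}\le\frac{(3k/L)^j}{j!}.\tag{4}$$

We also need a Pauli estimate of the kind used in [CCHL21]. Let $S\subseteq[j]$ have odd size $s$, and let $Q_u^S$ apply $Q_u$ to the copies in $S$. For every state $\tau$,
$$\mathbb E_u\big[\mathrm{tr}(\tau Q_u^S)^2\big]\le\big\|\mathbb E_uQ_u^{\otimes2s}\big\|=2/D.\tag{5}$$
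Indeed, each qubit of $P_u$ contributes the factor $(I+\mathsf X^{\otimes2s}+\mathsf Y^{\otimes2s}+\mathsf Z^{\otimes2s})/4$. Its terms commute and $\mathsf Y^{\otimes2s}=-\mathsf X^{\otimes2s}\mathsf Z^{\otimes2s}$, so its eigenvalues are $\pm1/2$.

Revealing $j$ can only increase the leak, and $j=0$ leaks nothing. Given $j\ge1$, the outcome comes from a fixed measurement $\{E_y\}$ on $\mathrm{Sym}^j(\mathbb C^D)$. Its probability is
$$p_z(y)=c_y\,\mathrm{tr}\big(\tau_y(I+zQ_u/2)^{\otimes j}\big),\qquad \tau_y=\frac{E_y}{\mathrm{tr}E_y},\quad c_y=\frac{\mathrm{tr}E_y}{h_j(I+Q_u/2)} .$$
We have $\sum_yc_y\le1$, because $\mathbb E\langle\phi|I+Q_u/2|\phi\rangle^j\ge1$ for a Haar-random $\phi$. Also $p_\pm(y)\ge2^{-j}c_y$, and
$$\frac{p_+(y)-p_-(y)}2=c_y\sum_{|S|\text{ odd}}2^{-|S|}\,\mathrm{tr}(\tau_yQ_u^S).$$
By (5) and Minkowski's inequality, the leak given $j$ is
$$\mathbb E_u\sum_y\frac{\big((p_+(y)-p_-(y))/2\big)^2}{(p_+(y)+p_-(y))/2}\le2^j\Big(\frac32\Big)^{2j}\frac2D .$$
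Averaging with (4) gives $\mathrm{leak}(T,t)\le\frac2D(e^{13.5k/L}-1)\le54k/(LD)$. ∎

## 6 Cryptographic Primitives

The generator uses one tool, the distributed point function [GI14, BGI16].

**Lemma 6.1.** Let $\lambda$ be admissible. There are algorithms $\mathsf{Gen}$ and $\mathsf{Eval}$, running in time $\mathrm{poly}(\lambda,\log L)$, that work with *shares* of $O(\lambda\log L)$ bits. For every share $a$ and $x\in[L]$, $\mathsf{Eval}(a,x)$ is a sign computed deterministically. If $(a^0,a^1)\leftarrow\mathsf{Gen}(x)$, then:

1. $\mathsf{Eval}(a^0,x')\ne\mathsf{Eval}(a^1,x')$ exactly when $x'=x$.
2. For a uniform bit $b$, the share $a^b$ is indistinguishable from a uniform string.

*Proof.* We recall the construction of [BGI16], to confirm that it is secure against quantum tests.

A share consists of a root label $(s,\tau)\in\{0,1\}^\lambda\times\{0,1\}$ and words $C_1,\dots,C_{\log L}$ of $2\lambda+2$ bits. In a binary tree, a node at depth $i-1$ with label $(s,\tau)$ gives its children the two halves of $\mathsf{PRG}(s)\oplus\tau C_i$ as labels. $\mathsf{Eval}$ returns $(-1)^\tau$ at the requested leaf.

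$\mathsf{Gen}(x)$ draws uniform strings $r_0,\dots,r_{\log L}\in\{0,1\}^\lambda$. It gives $a^b$ the root label $(s_0^b,b)$, where $s_0^0$ is uniform and $s_0^1=s_0^0\oplus r_0$. Both shares use the words
$$C_i=\mathsf{PRG}(s_{i-1}^0)\oplus\mathsf{PRG}(s_{i-1}^1)\oplus\Delta_i .$$
Here $s_i^b$ is the seed at depth $i$ on the path to $x$. The string $\Delta_i$ equals $(r_i,1)$ in the half that follows the path, and zero in the other half. By induction, the two labels agree off the path and differ by $(r_i,1)$ on it. This proves the first property.

For the second, fix $b$ and write $s_i^{1-b}=s_i^b\oplus r_i$. Replace $C_1,C_2,\dots$ by uniform strings in turn. Once $C_1,\dots,C_i$ are uniform, $r_i$ occurs only in the term $\mathsf{PRG}(s_i^b\oplus r_i)$ of $C_{i+1}$. So the next replacement is indistinguishable. ∎

To *program* a share at $x$ is to replace a uniform share by $a^b$, where $(a^0,a^1)\leftarrow\mathsf{Gen}(x)$ and $b$ is uniform. Given the pair, the value at $x$ is then a uniform sign that determines $b$, and all other values are fixed.

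## 7 A Sign-Hiding Generator with Short Keys

In this section we prove Theorem 3.3.

### 7.1 Construction

Write $L=R_1\cdots R_\ell$, where each $R_i\le2L^{1/\ell}$ is a power of two. Consider the tree of depth $\ell$ in which a node $v$ at depth $i-1$ has children $vc$ for $c\in[R_i]$. Number the nodes at each depth by distinct elements of $[L]$. The leaves are the positions of the table.

> **The generator $\mathsf{Tab}$.**
>
> The key consists of shares $a_{i,c}$ for $i\in[\ell]$ and $c\in[R_i]$, and shares $a'_1,\dots,a'_q$.
>
> Give the root the sign $+1$. For each node $v$ at depth $i-1$, set
> $$s_{vc}=s_v\cdot\mathsf{Eval}(a_{i,c},v).\tag{6}$$
>
> For each leaf $t$, output $z_t=s_t$ and $u_t=(\mathsf{Eval}(a'_j,t))_{j\in[q]}$, reading signs as bits.

Giving the root the sign $\beta$ instead produces $\beta\,\mathsf{Tab}(K)$.

**Parameters.** The key has at most $2\ell L^{1/\ell}+q$ shares, which gives the stated length. One entry takes $\ell+q$ evaluations.

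**Pseudorandomness.** Consider any one bit of the table. If it is bit $j$ of $u_t$, program $a'_j$ at $t$. If it is the sign of the leaf $vc$, program $a_{\ell,c}$ at $v$. In either case the bit becomes uniform and independent of all the other bits of the table. So the $L(q+1)$ bits can be replaced by uniform bits one at a time, each step being indistinguishable.

### 7.2 Proof of Sign-Hiding Security

Fix an efficient $\eta$-stable channel $\mathcal C$ with $\eta=1/(40\ell)$, and put $\kappa=1/(5\ell)$. We define a game for each node $v$. Let $v_0,\dots,v_i=v$ be the path from the root. The *frontier* of $v$ consists of $v$ and the siblings of $v_1,\dots,v_i$. Every leaf lies at or below exactly one frontier node.

> **$\mathsf{Game}[v]$.**
>
> 1. For each $j\le i$ and each $c$, draw a pair from $\mathsf{Gen}(v_{j-1})$ in place of $a_{j,c}$. Draw all remaining shares uniformly.
> 2. Give the frontier nodes independent uniform signs.
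> 3. Compute the signs below the frontier by (6), and form the table $T$. Where a share has been replaced by a pair, use either member. They agree at every node where they are evaluated.
> 4. Draw $y\leftarrow\mathcal C(T)$. The *view* consists of $y$, all pairs and shares, and all frontier signs except $s_v$.

At the root, the view is $(K,y)$ and the missing sign is $\beta$. This is the experiment of Definition 3.2.

A *predictor* $P$ maps a view to a random number in $[-\kappa,\kappa]$. If $f$ is its expected output given the view, its *score* is
$$\mathrm{score}_v(P)=\mathbb E[2s_vf-f^2].$$
The view is classical, so $P$ can be run on it twice independently, with outputs $P'$ and $P''$. As in the two-challenge argument of [KMUZ16], the score is then the expectation of a bounded, efficiently samplable quantity, namely $2s_vP'-P'P''$. Consequently, **programming shares that were uniform changes the score of an efficient predictor only negligibly.**

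#### Moving from a node to its children

**Lemma 7.1.** Let $v$ be an internal node and $P$ an efficient predictor for $\mathsf{Game}[v]$. There are predictors $P_c$ for the games $\mathsf{Game}[vc]$, each making two calls to $P$, such that
$$\mathrm{score}_v(P)\le(1+\kappa)^2\sum_c\mathrm{score}_{vc}(P_c)+\mathrm{negl}(d).$$

*Proof.* Let $v$ have depth $i$, and let $R=R_{i+1}$. Program all $R$ shares $a_{i+1,c}$ at $v$, at negligible cost. Their values $e_c=\mathsf{Eval}(a_{i+1,c},v)$ are now independent uniform signs, even given the pairs.

Let $U$ be the view with these shares replaced by their pairs. The original view is determined by $(U,e)$, so we can write the expected output of $P$ as $f(U,e)$.

Let $x=s_ve\in\{\pm1\}^R$ be the vector of the children's signs. It is uniform and independent of $s_v$, and the table depends on $(s_v,e)$ only through $x$. Two things follow:

- The sign $s_v$ is independent of $(U,x)$.
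- The pair $(U,x)$ has exactly the distribution it has in $\mathsf{Game}[vc]$. In that game, the view consists of $U$ and all coordinates of $x$ except $x_c$.

Let $g(U,x)=\mathbb E_\xi[\xi f(U,\xi x)]$ for a uniform sign $\xi$. Averaging over $s_v$ and applying Jensen's inequality gives
$$\mathbb E\big[2s_vf(U,s_vx)-f(U,s_vx)^2\big]\le\mathbb E\big[2g(U,x)-g(U,x)^2\big].\tag{7}$$

For a fresh uniform $x'\in\{\pm1\}^R$, define
$$g_c=\mathbb E_{x'}\,g(U,x_{\le c},x'_{>c}),\qquad \delta_c=\mathbb E_{x'}\big[x'_c\,g(U,x_{<c},x'_{\ge c})\big].$$
Since $g$ is odd in $x$, we have $g_0=0$. Also $g_R=g(U,x)$ and $g_c=g_{c-1}+x_c\delta_c$. Telescoping,
$$2g_R-g_R^2=\sum_{c=1}^R\big(2x_c(1-g_{c-1})\delta_c-\delta_c^2\big).\tag{8}$$

Given $(U,x_{<c})$, we can sample $\xi$ and $x'$ and call $P$ once to get an unbiased estimate of $g_{c-1}$ in $[-\kappa,\kappa]$. The same holds for $\delta_c$. Let $P_c$ compute independent estimates $\hat g$ and $\hat\delta$, and output $(1-\hat g)\hat\delta/(1+\kappa)^2$. This lies in $[-\kappa,\kappa]$ and has expectation
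$$f_c=\frac{(1-g_{c-1})\delta_c}{(1+\kappa)^2}.$$
As $|1-g_{c-1}|\le1+\kappa$, we have $\delta_c^2\ge(1+\kappa)^2f_c^2$. So term $c$ of (8) is at most $(1+\kappa)^2(2x_cf_c-f_c^2)$. Taking expectations and using (7) proves the lemma. ∎

#### Bounding the score at a leaf

**Lemma 7.2.** For every leaf $t$ and every efficient predictor $P$, we have $\mathrm{score}_t(P)\le\eta/L+\mathrm{negl}(d)$.

*Proof.* Program $a'_1,\dots,a'_q$ at $t$, at negligible cost. Condition on all pairs and on the frontier signs other than $s_t$. This fixes every entry of $T$ except entry $t$, which is uniform. The view is now a function of $(u_t,y)$. Since $2bf-f^2\le b^2$ for all reals $b$ and $f$, the conditional score is at most
$$\mathbb E\big[\mathbb E[s_t\mid u_t,y]^2\big]=\mathrm{leak}(T,t).$$
Leaks never exceed one, so the score is at most $\eta/L+\Pr[T\notin\mathcal G]$.

At the root, $\Pr[T\notin\mathcal G]$ is negligible by pseudorandomness. The proof of Lemma 7.1 shows that, along the path to $t$, the law of $T$ changes only through the programming of uniform shares. Membership in $\mathcal G$ is efficiently decidable, so this probability stays negligible. ∎

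#### Completing the proof

Suppose that an efficient $\mathsf{Guess}$ succeeds with probability at least $3/5$ for infinitely many $d$. For those $d$, the predictor $P=\kappa\cdot\mathsf{Guess}$ has root score at least
$$2\kappa/5-\kappa^2\ge\frac1{25\ell}.$$

Apply Lemma 7.1 at every internal node, from the root down. Each resulting predictor makes at most $2^\ell\le L$ calls to $\mathsf{Guess}$. All the tests used in the argument therefore have size bounded by one polynomial. Security is non-uniform, so one negligible function bounds all their advantages.

The tree has at most $2L$ nodes. Applying Lemma 7.2 at the leaves gives
$$\frac1{25\ell}\le(1+\kappa)^{2\ell}\,\eta+\mathrm{negl}(d)\le\frac{e^{2/5}}{40\ell}+\mathrm{negl}(d).$$
This is false for large $d$, because $e^{2/5}/40<1/26$ and $\ell=O(\log d)$. Theorem 3.3 follows. ∎

## Appendix A. Classical Shadows in Polynomial Time

**Proposition A.1.** For every explicit family, there is an efficient $O(k^*)$-copy algorithm that is $\varepsilon$-accurate on states of rank at most $r$.

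*Proof.* We use the estimator of [PSTW25, Theorem 1.9], which has three quantum steps.

1. Perform weak Schur sampling, obtaining a partition with $h$ rows.
2. Apply the random purification channel of rank $h$.
3. Apply Hayashi's measurement on $\mathrm{Sym}^k(\mathbb C^{dh})$. Its effects are proportional to $|v\rangle\langle v|^{\otimes k}\,dv$ for unit vectors $v$.

The estimate $\hat\rho$ is the partial trace of $\big((dh+k)|v\rangle\langle v|-I\big)/k$ over $\mathbb C^h$. The cited theorem states that $\mathbb E\hat\rho=\rho$ and
$$\mathbb E[\hat\rho\otimes\hat\rho]=\frac{k-1}k\rho\otimes\rho+\frac1k(\rho\otimes I+I\otimes\rho)\,\mathrm{SWAP}+\frac{\mathbb Eh}{k^2}\,\mathrm{SWAP}-\Gamma,$$
where $\Gamma$ is a nonnegative combination of matrices $B\otimes B$ with $B$ Hermitian. The same paper records that $\mathbb Eh\le\min\{r,2\sqrt k\}$. For $\|O\|\le1$, it follows that
$$\mathrm{Var}\,\mathrm{tr}(O\hat\rho)\le\frac2k+\frac{d\min\{r,2\sqrt k\}}{k^2}.$$
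This is at most $\varepsilon^2/100$ for some $k=O(k^*)$. Chebyshev's inequality then gives accuracy, with room for rounding errors.

The first two steps have polynomial-size circuits ([BCH06] and [TWZ25]; see [PSTW25, Theorem 1.1]). For the third, we use the description of Hayashi's measurement as heterodyne detection.

For an occupation vector $\mathbf k=(k_x)_{x\in[dh]}$ of total $j$, the map
$$|\mathbf k\rangle\mapsto\sum_x\sqrt{k_x/j}\;|x\rangle|\mathbf k-\mathbf e_x\rangle$$
has a polynomial-size circuit. Applying it $k$ times converts an occupation vector of total $k$ into the corresponding symmetric basis state. Running this circuit backwards converts the input into $dh$ registers, each of dimension $k+1$.

Measure each register with the effects $\pi^{-1}|\zeta\rangle\langle\zeta|\,d^2\zeta$, where
$$|\zeta\rangle=e^{-|\zeta|^2/2}\sum_{j\le k}\frac{\zeta^j}{\sqrt{j!}}\,|j\rangle .$$
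For the vector of outcomes $\boldsymbol\zeta$, the component of $\bigotimes_x|\zeta_x\rangle$ with total occupation $k$ corresponds to $e^{-\|\boldsymbol\zeta\|^2/2}\boldsymbol\zeta^{\otimes k}/\sqrt{k!}$. Thus $v=\boldsymbol\zeta/\|\boldsymbol\zeta\|$ is distributed as the outcome of Hayashi's measurement.

Each register has polynomial dimension, and its outcome is needed only to inverse-polynomial precision within a polynomial range. So these measurements also have polynomial-size circuits. Finally, $\mathsf{Pred}$ computes $O_K$ and returns $\mathrm{tr}(O_K\hat\rho)$. ∎
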